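\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Minimax optimality of matching via multimarginal unbalanced optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbalanced optimal transport matches several treatment arms at once and discards individuals who lack good matches. It has been conjectured that, suitably tuned, it beats standard matching in mean squared error when overlap fails. We prove a strong worst-case form of this conjecture. With a Pearson penalty, the matching is exactly minimax for Lipschitz outcome regressions among all linear estimators and all choices of target population, for every sample and every number of arms. Its risk is the reciprocal of the transported mass, and under Gaussian errors no procedure improves on it by more than a factor $5/4$. Under random sampling, the minimax mean squared error for a contrast of $J$ arms with $d$ covariates and H\"older exponent $\beta\le1$ is of order $N^{-1}+N^{-2J\beta/(2\beta+d(J-1))}$. The matching attains this rate under partial overlap, and the rate cannot be improved even for constant effects and strict overlap. Finally, for smoother regressions and the quadratic cost, the matching is asymptotically normal around a true causal effect in every dimension, without entropic regularization or bias correction. For $d\le3$ it attains the variance of the optimal overlap weights.
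\end{abstract}

\section{Introduction}
An observational study can compare treatments only where it contains similar individuals who were treated differently. Such individuals are often scarce, because the arms occupy different parts of the covariate space or because that space is large. Researchers respond by dropping individuals without a good match and reporting the effect for those who remain. They thereby choose an estimator and a population at the same time. This article determines how to make the joint choice optimally.

\citet{GX} proposed to make it by multimarginal unbalanced optimal transport. They proved limit theorems for the coupling at a fixed penalty, where the induced estimator is asymptotically biased. They asked what happens when the penalty vanishes, and which observations the method then keeps. Later, \citet{G25} called for a proof that the method is superior to its competitors. He conjectured that a suitable divergence and a data-dependent penalty give a smaller mean squared error than standard matching when overlap is violated.

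\subsection{Existing approaches and open questions}
For a population fixed in advance, much is known. Nearest neighbor matching has a bias that decays slowly when the dimension $d$ is large \citep{AI06}. Regression adjustment removes it under additional smoothness \citep{AI11,LDH}. \citet{K20} and \citet{AK} derive the weights that minimize the worst-case error over Lipschitz regressions, the latter using the theory of \citet{D94}. This worst-case error does not vanish if the population extends beyond the support of an arm.

A second literature lets the population move. \citet{CHIM} and \citet{LL} minimize the asymptotic variance, which leads to overlap weights. That criterion ignores the bias from inexact matches. \citet{R12} selects a subset of the treated and matches it in a single optimization. Closest to our criterion, \citet{KS} minimize the worst-case error jointly over weights and populations, for two arms and regressions in a reproducing kernel Hilbert space. For two arms and a constant effect, \citet{AKK} show that the optimal linear weights are the residuals of a constrained propensity regression.

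The value of very close pairs is also known. They are used by \citet{RLTV}, and \citet{GH} show that discarding poor pairs is rate optimal for heterogeneous effects. Our exponent for two arms agrees with what these works suggest. We know of no corresponding rate for contrasts of three or more arms, such as factorial interactions or differences in differences, and of no optimality result for unbalanced matching.

\subsection{Outline of the results}
Theorem \ref{thm:exact} shows that multimarginal unbalanced transport solves the joint problem exactly. The smoothness class determines the cost, the variance determines the divergence, and one scalar equation determines the penalty. The least favorable regressions are built from the dual potentials, and they are least favorable for all populations simultaneously.

Theorem \ref{thm:rate} gives the minimax rate under random sampling. The number of arms enters the exponent. The proof constructs two models with different effects that are practically indistinguishable in every small neighborhood containing fewer than $J$ individuals. Thus the frequency of close $J$-tuples limits every estimator, whether or not it is a matching estimator.

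Proposition \ref{prop:pop} and Corollary \ref{cor:sharp} identify the retained observations. When close matches are plentiful, the method produces overlap weights without estimating a propensity score. For Lipschitz regressions and $d\ge3$, however, the minimax population is a different one: its density is proportional to the product of the covariate densities.

Theorem \ref{thm:clt} gives Gaussian inference with a vanishing penalty. Its proof bounds the bias by moving each arm slightly along the gradient of its outcome regression, and needs no linearization of the optimal plan.

\section{Matching via unbalanced optimal transport}
\subsection{The primal problem with a Pearson penalty}
There are $J\ge2$ arms. Arm $j$ is a set $I_j$ of $N_j\ge1$ individuals, and $N=\sum_jN_j$. The covariates $X_i$ lie in a metric space $(\mathcal X,\Delta)$ whose closed balls are compact. We call the covariates and arm labels the \emph{design}. A tuple $t=(t_1,\dots,t_J)\in I_1\times\dots\times I_J$ has a cost $c_t=c(X_{t_1},\dots,X_{t_J})\ge0$. A plan $\gamma$ gives each tuple a mass $\gamma_t\ge0$. Its marginal weights and total mass are
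\[
r_i=\sum_{t\ni i}\gamma_t,\qquad M=\sum_t\gamma_t .
\]
Fix $\sigma_1,\dots,\sigma_J>0$ and write $v_i=\sigma_j^2$ for $i\in I_j$.

Unbalanced transport \citep{CPSV,LMS} minimizes
\begin{equation}\label{eq:uot}
\sum_tc_t\gamma_t+\sum_{j=1}^J\rho_jD_\phi(\pi_j\gamma\,\|\,\hat\mu_j).
\end{equation}
Here $\pi_j\gamma$ is the $j$-th marginal, $\hat\mu_j$ is the uniform distribution on $I_j$, and $D_\phi$ is a $\phi$-divergence. We choose Pearson's divergence, $\phi(y)=(y-1)^2/2$, and $\rho_j=\rho\sigma_j^2/(N_jS)$ with $S=\sum_j\sigma_j^2/N_j$. Then
\[
D_\phi(\pi_j\gamma\,\|\,\hat\mu_j)=\frac{N_j}2\sum_{i\in I_j}r_i^2-M+\frac12 .
\]
After replacing $\gamma$ by $S\gamma$, problem \eqref{eq:uot} is therefore equivalent to
\begin{equation}\label{eq:V}
V(\rho)=\max_{\gamma\ge0}\Big\{2\sum_t\Big(1-\frac{c_t}\rho\Big)\gamma_t-\sum_iv_ir_i^2\Big\}.
\end{equation}
We allow $\rho\in(0,\infty]$ and call a maximizer of \eqref{eq:V} an \emph{optimal plan}. Ties are broken measurably.

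\citet{GX} add an entropic term with weight $\varepsilon>0$ to \eqref{eq:uot}. We take $\varepsilon=0$. The optimal marginals are unique, so they are the limits of the regularized marginals as $\varepsilon\downarrow0$, and the entropic term remains available for computation.

\subsection{The dual problem}
The dual of \eqref{eq:V} minimizes $\sum_iu_i^2/v_i$ subject to the inequalities \eqref{eq:kkt} below. We need the following elementary facts.

\begin{lemma}\label{lem:dual}
Optimal plans exist and share the same weights $r_i$. Put $u_i=v_ir_i$.
\begin{enumerate}
\item[(i)] A plan is optimal if and only if
\begin{equation}\label{eq:kkt}
\sum_{j=1}^Ju_{t_j}\ge1-\frac{c_t}\rho\quad\text{for all $t$, with equality if $\gamma_t>0$.}
\end{equation}
\item[(ii)] An optimal plan has $0\le u_i\le1$, charges only tuples with $c_t<\rho$, and satisfies
\[
V(\rho)=\sum_iv_ir_i^2=M-\rho^{-1}\sum_tc_t\gamma_t\le M .
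\]
\item[(iii)] $V$ is continuous and nondecreasing on $(0,\infty]$. The value $V^{-i}$ obtained after deleting individual $i$ satisfies $0\le V-V^{-i}\le2r_i$.
\end{enumerate}
\end{lemma}

In particular, no individual can receive a large weight, and an individual who belongs to no tuple of cost below $\rho$ receives weight exactly zero.

\section{Causal effects and finite-sample optimality of the matching}
Let $Y(j)$ be the potential outcome under treatment $j$. We consider a contrast $\sum_ja_jY(j)$ with all $a_j\ne0$. The choice $a=(1,-1)$ is a treatment effect, and $a=(1,-1,-1,1)$ is the interaction in a $2\times2$ factorial study. To shorten the notation, we multiply the outcomes of arm $j$ by $a_j$ and put $m_j(x)=a_j\E[Y(j)\mid X=x]$. Under unconfoundedness, $m_j$ is the regression function in arm $j$.

\begin{assumption}\label{ass:out}
For $i\in I_j$ we observe $Y_i=m_j(X_i)+\eta_i$. Given the design, the errors $\eta_i$ are independent with mean zero and variance $v_i=\sigma_j^2$.
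\end{assumption}

No overlap is assumed. A \emph{population} is a probability measure $\nu$ on $\mathcal X$ with a finite first moment. Its average effect is
\[
\tau(\nu)=\int\sum_{j=1}^Jm_j\dd\nu .
\]
If the effect $\sum_jm_j$ is constant, all populations define the same parameter.

We use two costs of barycentric type \citep{CE,AC}. The \emph{distance cost} and, for convex $\mathcal X\subset\R^d$, the \emph{quadratic cost} are
\[
c(x_1,\dots,x_J)=\min_{z\in\mathcal X}\sum_jL_j\Delta(x_j,z)
\qquad\text{and}\qquad
c(x_1,\dots,x_J)=\min_{z\in\mathcal X}\sum_j|x_j-z|^2,
\]
where $L_j>0$. The \emph{center} $z_t$ of a tuple is a minimizing $z$. For the quadratic cost it is the mean of the tuple.

\begin{definition}
For an optimal plan with $M>0$, the matching estimator and the matched population are
\[
\hat\tau=\frac1M\sum_ir_iY_i,\qquad\hat\nu=\frac1M\sum_t\gamma_t\,\delta_{z_t}.
\]
\end{definition}

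\citet{GX} use the conditional distributions of the plan to impute outcomes for every individual. Here we average with respect to the plan itself, so that discarded individuals play no role. Given the design, $\hat\tau$ has variance $V/M^2$ and bias
\begin{equation}\label{eq:bias}
B=\E[\hat\tau\mid\text{design}]-\tau(\hat\nu)=\frac1M\sum_t\gamma_t\sum_j\big(m_j(X_{t_j})-m_j(z_t)\big).
\end{equation}

A fair comparison must let competing methods choose their own population. A \emph{procedure} is any data-dependent pair $(\hat\theta,\nu)$ of a number and a population. It is \emph{linear} if $\hat\theta=w_0+\sum_iw_iY_i$, where the weights and $\nu$ depend only on the design. The weights may be negative. This covers nearest neighbor, caliper, kernel and propensity score matching, as well as trimmed and overlap weighting, with or without adjustment by a linear smoother, whenever the tuning does not use the outcomes.

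Let $\mathcal M$ be the set of all $m=(m_1,\dots,m_J)$ with $|m_j(x)-m_j(y)|\le L_j\Delta(x,y)$, and define
\[
\mathcal R(\hat\theta,\nu)=\sup_{m\in\mathcal M}\E\big[(\hat\theta-\tau(\nu))^2\mid\text{design}\big].
\]
The metric $\Delta(x,y)=|x-y|^\beta$ with $0<\beta\le1$ gives H\"older classes.

\begin{theorem}\label{thm:exact}
Let Assumption \ref{ass:out} hold and use the distance cost. For every design there are a penalty $\hat\rho\in(0,\infty]$ and an optimal plan for $\hat\rho$ such that
\begin{equation}\label{eq:tune}
\sum_tc_t\gamma_t=1/\hat\rho .
\end{equation}
This plan has $M>0$ and the following properties.
\begin{enumerate}
\item[A.] $\displaystyle\mathcal R(\hat\tau,\hat\nu)=\frac1M=\max_{0<\rho\le\infty}\frac1{V(\rho)+\rho^{-2}}$.
\item[B.] Every linear procedure has $\mathcal R(\hat\theta,\nu)\ge1/M$. The inequality is strict unless $\hat\theta=\hat\tau$.
\item[C.] If the errors are Gaussian, every procedure has $\mathcal R(\hat\theta,\nu)\ge4/(5M)$, even if it chooses its population after seeing the outcomes.
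\end{enumerate}
\end{theorem}

Part B establishes the conjecture of \citet{G25} for the worst-case mean squared error. It holds for each design, with or without overlap. It also shows that any other divergence is strictly worse whenever it produces different weights. For two arms, Kantorovich duality links the result to the constant-effect analysis of \citet{AKK}.

If $\mathcal X$ is taken to be the set of observed covariates, populations are reweightings of the sample. The plan can then be computed from a quadratic program in at most $N^2$ variables for any $J$. The variables are the masses sent from individuals to centers, and each center must receive the same mass from all arms.

The quadratic cost loses at most a constant factor, which depends neither on the dimension nor on the design.

\begin{corollary}\label{cor:quad}
Let Assumption \ref{ass:out} hold, let $\mathcal X\subset\R^d$ be closed and convex, and let $\Delta(x,y)=|x-y|^\beta$ and $L_j=L$. Use the quadratic cost with the penalty $\tilde\rho$ that solves $L^2\rho^\beta V(\rho)=1$. Then $\mathcal R(\hat\tau,\hat\nu)\le(J^2+1)L^2\tilde\rho^{\,\beta}$. If the errors are Gaussian, every procedure has $\mathcal R(\hat\theta,\nu)\ge\frac25L^2\tilde\rho^{\,\beta}$.
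\end{corollary}

\section{Asymptotic statistical properties of the matching}
The least favorable regressions in Theorem \ref{thm:exact} depend on the design. When the design is random and the regressions are fixed beforehand, a faster rate is conceivable. We first show that it is not available.

\begin{assumption}\label{ass:iid}
The covariates are independent, those of arm $j$ have law $\mu_j$ on $\R^d$, and $N_j/N\to\lambda_j>0$ as $N\to\infty$.
\end{assumption}

For $0<\kappa\le1/2$, let $\mathcal P_\kappa$ be the set of all laws $(\mu_1,\dots,\mu_J)$ on $[0,1]^d$ for which some nonnegative measure of mass $\kappa$ lies below every $\mu_j$. The laws need not have densities, and their supports may differ.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{ass:out} and \ref{ass:iid} hold with Gaussian errors. Let $\mathcal X=[0,1]^d$, $\Delta(x,y)=|x-y|^\beta$ with $0<\beta\le1$, and $L_j=L$. Then
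\begin{equation}\label{eq:rate}
\inf_{(\hat\theta,\nu)}\ \sup_{\mu\in\mathcal P_\kappa,\ m\in\mathcal M}\E\big(\hat\theta-\tau(\nu)\big)^2\ \asymp\ N^{-1}+N^{-\frac{2J\beta}{2\beta+d(J-1)}},
\end{equation}
where the infimum is over all procedures. The matchings of Theorem \ref{thm:exact} and Corollary \ref{cor:quad} attain this rate, also for non-Gaussian errors. The lower bound remains valid if the effect is known to be constant and the $\mu_j$ have densities with $p_j\le2^{d+1}$ and $p_j\le4p_{j'}$ for all $j,j'$.
\end{theorem}

To compare this with standard matching, let $f(z)=L\min_{i\in I_2}|z-X_i|^\beta$. The regressions $m_2=f$ and $m_2=-f$ generate the same data. Hence any estimator of the effect on the individuals of arm $1$ has
\[
\mathcal R\ge\Big(\frac1{N_1}\sum_{i\in I_1}f(X_i)\Big)^2,
\]
as in \citet{AK}. The expectation of this bound is at least of order $N^{-2\beta/d}$ if $\mu_2$ has a bounded density. It does not tend to zero if $\mu_1$ has mass outside the support of $\mu_2$. For a linear estimator that gives all of arm $1$ the weight $1/N_1$, the same bound holds when the effect is identically zero: take $m_1=-m_2=\pm f$ and set the other regressions to zero. So the advantage of discarding is present even when there is no ambiguity about the estimand.

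For $d>2\beta$, the rate \eqref{eq:rate} is polynomially faster than $N^{-2\beta/d}$, and the gain decreases with $J$. With five covariates and Lipschitz regressions, it is $N^{-4/7}$ for two arms and $N^{-8/17}$ for four arms, against $N^{-2/5}$.

We next describe the matched population. From now on $\mathcal X=\R^d$.

\begin{assumption}\label{ass:dens}
The laws $\mu_j$ have bounded densities $p_j$, and $\int\prod_jp_j>0$.
\end{assumption}

Put $q=\beta$ for the distance cost with $\Delta(x,y)=|x-y|^\beta$, and $q=2$ for the quadratic cost. Matched individuals are at distance $O(h)$, and the number of matches will be of order $n_h$, where
\[
h=\rho^{1/q},\qquad n_h=N\min(1,Nh^d)^{J-1}.
\]
Define
\[
\omega(x)=\Big(\sum_j\frac{\sigma_j^2}{\lambda_jp_j(x)}\Big)^{-1},\qquad
\Omega=\int\omega,\qquad
\Gamma_N=\frac{\prod_jN_j\int\prod_jp_j}{\sum_j\sigma_j^2}\int_{\R^{d(J-1)}}\big(1-c(0,y)\big)_+^2\dd y,
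\]
with $\omega=0$ where some $p_j$ vanishes. By the Cauchy--Schwarz inequality, $1/\Omega$ is the minimum of the asymptotic variance $\sum_j\sigma_j^2\int w^2/(\lambda_jp_j)$ over all population densities $w$. The minimizer $\omega/\Omega$ is the overlap population of \citet{CHIM} and \citet{LL}.

\begin{proposition}\label{prop:pop}
Let Assumptions \ref{ass:iid} and \ref{ass:dens} hold. Use either cost, with deterministic penalties such that $h\to0$ and $n_h\to\infty$. The following limits hold in probability.
\begin{enumerate}
\item[A.] If $Nh^d\to\infty$, then $V/N\to\Omega$, $M/N\to\Omega$, the measure $\hat\nu$ converges weakly to $\omega/\Omega$, and
\[
\frac1N\sum_j\sum_{i\in I_j}\Big(r_i-\frac{\omega(X_i)}{\lambda_jp_j(X_i)}\Big)^2\to0 .
\]
\item[B.] If $Nh^d\to0$, then $V/(\Gamma_Nh^{d(J-1)})\to1$, the fraction of retained individuals tends to zero, and $\hat\nu$ converges weakly to $\prod_jp_j/\int\prod_jp_j$.
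\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:sharp}
Let Assumptions \ref{ass:out}--\ref{ass:dens} hold. Consider the matching of Theorem \ref{thm:exact} with $\Delta(x,y)=|x-y|^\beta$, and put $s=d(J-1)/\beta$. Then
\[
\mathcal R(\hat\tau,\hat\nu)=(1+o_P(1))\times
\begin{cases}
(N\Omega)^{-1}&\text{if }d<2\beta,\\[2pt]
\dfrac s{s+2}\Big(\dfrac2{s\Gamma_N}\Big)^{2/(s+2)}&\text{if }d>2\beta .
\end{cases}
\]
If $d>2\beta$, then $\hat\nu$ converges weakly in probability to $\prod_jp_j/\int\prod_jp_j$.
\end{corollary}

The worst-case bias for Lipschitz regressions is of the order of the matching distance $h$. Under mild regularity the actual bias is much smaller.

\begin{assumption}\label{ass:smooth}
The densities $p_j$ have bounded variation on $\R^d$. The regressions $m_j$ are differentiable with bounded Lipschitz gradients. The conditional moments $\E[|\eta_i|^3\mid\text{design}]$ are uniformly bounded.
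\end{assumption}

The densities may jump and vanish. For instance, the arms may be uniformly distributed on different convex bodies with a common interior point.

\begin{theorem}\label{thm:clt}
Let Assumptions \ref{ass:out}--\ref{ass:smooth} hold. Use the quadratic cost with deterministic penalties $\rho=h^2\to0$ such that $n_h\to\infty$.
\begin{enumerate}
\item[A.] $B=O_P(\rho+\rho^{1/2}n_h^{-1/4})$ and $\hat\tau-\tau(\hat\nu)=O_P(\rho+n_h^{-1/2})$.
\item[B.] If $\rho^2n_h\to0$, which can be arranged in every dimension, then
\[
\frac M{\sqrt V}\big(\hat\tau-\tau(\hat\nu)\big)\rightsquigarrow\mathcal N(0,1).
\]
\item[C.] If $d\le3$ and $N^{-2/d}\ll\rho\ll N^{-1/2}$, then $\sqrt N\big(\hat\tau-\tau(\hat\nu)\big)\rightsquigarrow\mathcal N(0,1/\Omega)$.
\end{enumerate}
\end{theorem}

The standard error $\sqrt V/M$ is a by-product of the transport problem, and no smoothness constant is needed to use it. With $\rho^2n_h\asymp1$, part A gives an error of order $N^{-1/2}+N^{-2J/(4+d(J-1))}$. This is the parametric rate for $d\le4$. For $d\ge5$ it is smaller than $N^{-2/d}$, the order of the expected bias of nearest neighbor matching in the favorable case where the treated lie in the interior of the control support \citep{AI06}.

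\section{Conclusion}
Multimarginal unbalanced transport with a Pearson penalty solves the problem of choosing linear weights and a population to minimize the worst-case error. Under random sampling it is rate optimal among all procedures, with an exponent that reflects the difficulty of finding close $J$-tuples. With a vanishing penalty it also supports ordinary Gaussian inference.

The results have three limitations. First, unless the effect is constant, inference concerns the matched population $\hat\nu$. Proposition \ref{prop:pop} identifies the limit of $\hat\nu$, but we do not prove a central limit theorem centered at that limit. Second, the exact optimality in Theorem \ref{thm:exact} takes $L_j$ and $\sigma_j$ as given. Third, the minimax statements concern $\beta\le1$, and we do not claim that the rate in Theorem \ref{thm:clt} is optimal for $d\ge5$. Finding the minimax rate for smoother regressions and three or more arms is a natural next problem.

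\appendix
\section{Proofs}
The letter $C$ and the symbols $\lesssim$, $\gtrsim$ refer to constants that do not depend on $N$ or on the penalty.

\subsection{Proof of Lemma \ref{lem:dual}}
\begin{proof}
The objective in \eqref{eq:V} is concave, tends to $-\infty$ as $M\to\infty$, and is a linear function of $\gamma$ minus a strictly convex function of $r$. This gives existence, and uniqueness of $r$. Its partial derivative in $\gamma_t$ is $2(1-c_t/\rho-\sum_ju_{t_j})$, which gives (i).

If $\gamma_t>0$, the numbers $u_{t_j}$ are positive and sum to $1-c_t/\rho$. Hence $c_t<\rho$ and $u_{t_j}\le1$. Multiplying \eqref{eq:kkt} by $\gamma_t$ and summing gives $\sum_iv_ir_i^2=\sum_t(1-c_t/\rho)\gamma_t$, and (ii) follows.

By (ii), the maximum can be restricted to a compact set that does not depend on $\rho$. So $V$ is continuous in $1/\rho$, and monotonicity is clear. Deleting $i$ restricts the set of plans, so $V^{-i}\le V$. Removing the tuples that contain $i$ from an optimal plan lowers the linear term by at most $2r_i$ and does not increase $\sum_{i'}v_{i'}r_{i'}^2$. Thus $V^{-i}\ge V-2r_i$.
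\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}
We begin with a lemma that adapts the one-dimensional subproblems of \citet{D94} to a freely chosen population. We use the following result of \citet{DLM}: the minimax mean squared error for $s\in[-1,1]$, given one observation from $\mathcal N(s,1/\Lambda)$, is at least $\frac45(1+\Lambda)^{-1}$.

\begin{lemma}\label{lem:lower}
Let $f\in\mathcal M$ and write $f_{(i)}=f_j(X_i)$ for $i\in I_j$. Suppose that $\sum_jf_j\ge b>0$ on $\mathcal X$ and $\sum_if_{(i)}^2/v_i\le\Lambda$. Then every linear procedure has $\mathcal R\ge b^2/(1+\Lambda)$. Under Gaussian errors, every procedure has $\mathcal R\ge\frac45b^2/(1+\Lambda)$.
\end{lemma}

\begin{proof}
Restrict the model to $m=sf$ with $|s|\le1$. Given a procedure, put $F=\int\sum_jf_j\dd\nu\ge b$ and $\hat s=\hat\theta/F$. Then $\hat s$ is a function of the data, and
\[
(\hat\theta-\tau(\nu))^2=F^2(\hat s-s)^2\ge b^2(\hat s-s)^2 .
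\]
For a linear procedure, write $\hat s=w_0+\sum_iw_iY_i$. Put $y=\sum_iw_if_{(i)}$ and $W=\sum_iv_iw_i^2$, so that $|y|\le\sqrt{\Lambda W}$. The average of the risks of $\hat s$ at $s=\pm1$ is at least $(1-y)^2+W$, and
\[
1\le\big(|1-y|+\sqrt{\Lambda W}\big)^2\le(1+\Lambda)\big((1-y)^2+W\big).
\]
This proves the first claim. Under Gaussian errors, sufficiency reduces the submodel to one observation from $\mathcal N(s,1/\Lambda')$, where $\Lambda'=\sum_if_{(i)}^2/v_i\le\Lambda$. The quoted result gives the second claim. If $\Lambda'=0$, the data are uninformative and the minimax risk for $s$ equals one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
\emph{Step 1: the penalty and the upper bound.} Let $\gamma\ge0$ maximize
\[
2M-\sum_iv_ir_i^2-\Big(\sum_tc_t\gamma_t\Big)^2,
\]
and define $\hat\rho$ by \eqref{eq:tune}. The first-order conditions of this problem are \eqref{eq:kkt} with $\rho=\hat\rho$. Hence $\gamma$ is optimal for $\hat\rho$. The zero plan violates these conditions, so $M>0$. Lemma \ref{lem:dual}(ii) gives $M=V(\hat\rho)+\hat\rho^{-2}$. By \eqref{eq:bias}, $|B|\le M^{-1}\sum_tc_t\gamma_t=1/(M\hat\rho)$ for all $m\in\mathcal M$. Therefore
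\begin{equation}\label{eq:upper}
\mathcal R(\hat\tau,\hat\nu)\le\frac{\hat\rho^{-2}+V(\hat\rho)}{M^2}=\frac1M=\frac1{V(\hat\rho)+\hat\rho^{-2}} .
\end{equation}

\emph{Step 2: the lower bounds.} Fix any finite $\rho$, let $u$ be the corresponding potentials, and define
\[
f_j(z)=\min_{i\in I_j}\big\{\rho u_i+L_j\Delta(X_i,z)\big\}.
\]
Then $f\in\mathcal M$ and $0\le f_{(i)}\le\rho u_i$, so that $\sum_if_{(i)}^2/v_i\le\rho^2V(\rho)$. For a given $z$, let $t$ be the tuple formed by the $J$ minimizing individuals. By \eqref{eq:kkt} and the definition of the cost,
\[
\sum_jf_j(z)=\rho\sum_ju_{t_j}+\sum_jL_j\Delta(X_{t_j},z)\ge(\rho-c_t)+c_t=\rho .
\]
Lemma \ref{lem:lower} now gives $\mathcal R\ge(V(\rho)+\rho^{-2})^{-1}$ for linear procedures, and $4/5$ of this bound for all procedures under Gaussian errors. The bounds extend to $\rho=\infty$ by continuity. Since $(\hat\tau,\hat\nu)$ is linear, comparison with \eqref{eq:upper} proves A, C and the inequality in B.

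\emph{Step 3: uniqueness.} The class $\mathcal M$ is symmetric. The risk of a linear procedure is therefore $(|w_0|+b(w,\nu))^2+\sum_iv_iw_i^2$, where
\[
b(w,\nu)=\sup_{m\in\mathcal M}\Big|\sum_j\sum_{i\in I_j}w_im_j(X_i)-\tau(\nu)\Big|
\]
is convex in $(w,\nu)$. A minimizer must have $w_0=0$. If two minimizers had different weights, their average would have a strictly smaller risk.
\end{proof}

\subsection{Proof of Corollary \ref{cor:quad}}
\begin{proof}
The function $\rho^\beta V(\rho)$ is continuous, has limits $0$ and $\infty$, and is strictly increasing where it is positive. So $\tilde\rho$ is well defined. Put $h=\tilde\rho^{1/2}$. On the support of the plan, $|X_{t_j}-z_t|\le h$. Hence $|B|\le JLh^\beta$, and the variance is $V/M^2\le1/V=L^2h^{2\beta}$.

For the lower bound, take $f_j(z)=L\min_{i\in I_j}\{h^\beta u_i+|X_i-z|^\beta\}$. Then $f\in\mathcal M$ and $\sum_if_{(i)}^2/v_i\le L^2h^{2\beta}V=1$. For the tuple $t$ of minimizers at $z$,
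\[
\frac{\sum_jf_j(z)}{Lh^\beta}=\sum_ju_{t_j}+\sum_j\Big(\frac{|X_{t_j}-z|}h\Big)^\beta\ge1 .
\]
Indeed, this is clear if one of the distances is at least $h$. Otherwise the last sum is at least $\sum_j|X_{t_j}-z|^2/h^2\ge c_t/\tilde\rho$, and \eqref{eq:kkt} applies. Now use Lemma \ref{lem:lower} with $b=Lh^\beta$ and $\Lambda=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}
The next lemma controls the size and the fluctuations of $V$. It is also used for Theorem \ref{thm:clt}.

\begin{lemma}\label{lem:size}
Use the quadratic cost with $\rho=h^2\le1$. Let the covariates be independent and $\min_jN_j\gtrsim N$.
\begin{enumerate}
\item[(i)] $\Var V\lesssim\E V$.
\item[(ii)] Suppose that arm $j$ has law $\mu_j$, and that a measure of mass $\kappa$ on a fixed cube lies below every $\mu_j$. Then $\E V\gtrsim n_h$, uniformly over such laws.
\item[(iii)] Suppose that the $X_i$ have uniformly bounded densities, which may differ within an arm. Then $\E[r_i\mid X_i=x]\lesssim n_h/N$ uniformly in $i$ and $x$. Consequently $\E V\le\E M\lesssim n_h$.
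\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the Efron--Stein inequality and Lemma \ref{lem:dual},
\[
\Var V\le\sum_i\E(V-V^{-i})^2\le4\,\E\sum_ir_i^2\lesssim\E V .
\]

(ii) Partition the cube into $K\lesssim h^{-d}$ cubic cells of diameter at most $h/\sqrt{2J}$. A tuple inside a cell has cost at most $\rho/2$. If $k_j$ is the count of arm $j$ in a cell, we can form $Z=\sum_{\rm cells}\min_jk_j$ disjoint tuples of this kind. Giving each the mass $1/(2\sum_j\sigma_j^2)$ shows that $V\ge Z/(4\sum_j\sigma_j^2)$.

Let $n=\min_jN_j$, and let $y$ be the mass of a cell under the common measure. Its counts $k_j$ are independent and stochastically dominate $\mathrm{Bin}(n,y)$. If $ny\le8$, each is positive with probability $\gtrsim ny$. If $ny>8$, each is at least $ny/2$ with probability at least $1/2$, by Chebyshev's inequality. In both cases
\[
\E\min_jk_j\gtrsim ny\min(1,ny)^{J-1}.
\]
The cells with $y\ge\kappa/(2K)$ carry mass at least $\kappa/2$. Summing over them gives $\E Z\gtrsim n_h$.

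(iii) We have $r_i\le1/v_i$, and $r_i=0$ unless each of the other $J-1$ arms has an individual within distance $2h$ of $X_i$. Given $X_i$, these $J-1$ events are independent and have probability $\lesssim\min(1,Nh^d)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:rate}]
Use the quadratic cost, and choose $h$ so that $h^{2\beta}n_h$ equals a large constant. Since
\[
h^{2\beta}n_h=\min\big(Nh^{2\beta},\,N^Jh^{2\beta+d(J-1)}\big),
\]
the quantity $h^{2\beta}$ has the order of the right side of \eqref{eq:rate}. By Lemma \ref{lem:size}(ii), the constant can be chosen so that $L^2h^{2\beta}\E V(h^2)\ge2$ throughout $\mathcal P_\kappa$. Lemma \ref{lem:size}(i) gives
\[
P(\tilde\rho>h^2)\le P\big(V(h^2)<\tfrac12\E V(h^2)\big)\lesssim1/\E V(h^2)\lesssim h^{2\beta}.
\]
Moreover, $\tilde\rho$ is bounded by a constant, because a single tuple shows that $V(\rho)\ge1/(4\sum_j\sigma_j^2)$ for $\rho\ge2Jd$. Hence $\E\tilde\rho^{\,\beta}\lesssim h^{2\beta}$, and Corollary \ref{cor:quad} bounds $\E\mathcal R(\hat\tau,\hat\nu)$ as required. By Theorem \ref{thm:exact}B, the matching with the distance cost has no larger $\mathcal R$ for any design.
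\end{proof}

For the lower bound we compare two priors. Flat bumps separated by empty regions are used by \citet{KBRW}, and moment matching under a rough random design by \citet{AL}. The mechanism specific to our problem is as follows. A cell with fewer than $J$ individuals misses an arm, and a change in the effect can be hidden in the regression of that arm. Although the missing arm is not known in advance, a suitable dependence between regressions and densities makes the posterior select it.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:rate}]
Uniform covariates and the two alternatives $m_1=\pm N^{-1/2}$, with all other regressions zero, give the bound $N^{-1}$ by Le Cam's two-point method. This suffices for $d\le2\beta$. Assume from now on that $d>2\beta$, and put
\[
h=1/\big\lceil N^{J/(2\beta+d(J-1))}\big\rceil,\qquad K=h^{-d},\qquad\zeta=2N/K,\qquad A=A_0h^\beta,
\]
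where $A_0\in(0,1)$ is a small constant. Fix an integer $R$ with $\beta(R+1)>d$.

\emph{Step 1: two families of polynomials.} For $k\in\mathbb N_0^J$ with $|k|=\sum_jk_j\le J-1$, let $j(k)$ be the first index with $k_j=0$. The monomials $\alpha^k=\prod_j\alpha_j^{k_j}$ are linearly independent on $[1,2]^J$. Hence there are polynomials $w_1,\dots,w_J$, depending only on $J$, such that
\begin{equation}\label{eq:w}
\int_{[1,2]^J}w_j(\alpha)\alpha^k\dd\alpha=\mathbf 1\{j=j(k)\}\int_{[1,2]^J}\alpha^k\dd\alpha\qquad\text{for }|k|\le J-1 .
\end{equation}
Let $\pi$ be the uniform distribution on $\{b\in[-1,1]^J:\sum_jb_j=0\}$, and let $e_j$ be the coordinate vectors. For $\delta\in(0,1)$, the Riesz representation theorem gives polynomials $g_j$ of degree at most $R$ on the hyperplane $\sum_jb_j=0$ such that
\begin{equation}\label{eq:g}
\int P(b)\big(1+g_j(b)\big)\dd\pi(b)=\int P\big(b+\delta(e_j-e_1)\big)\dd\pi(b)
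\end{equation}
for every polynomial $P$ of degree at most $R$ on that hyperplane. Taking $P=1$ shows that $\int g_j\dd\pi=0$. The space of polynomials is finite-dimensional, so $|g_j|\le C\delta$ on the support of $\pi$. Fix $\delta$, independently of $N$, so that $|\sum_jw_j(\alpha)g_j(b)|\le1$ for $\alpha\in[1,2]^J$ and $b$ in this support.

\emph{Step 2: the priors.} Partition $[0,1]^d$ into $K$ cubic cells of side $h$. The \emph{core} of a cell is the concentric cube of side $h/2$. Draw a pair $(\alpha,b)$ independently for each cell. Under both priors, $\alpha$ has density proportional to $\exp(\zeta\sum_j\alpha_j)$ on $[1,2]^J$. Given $\alpha$, the law of $b$ is
\[
\pi\quad\text{under prior }0,\qquad\Big(1+\sum_jw_j(\alpha)g_j(b)\Big)\pi(\mathrm db)\quad\text{under prior }1 .
\]
On each cell let $m_j=Ab_j\psi$, where $0\le\psi\le1$ equals one on the core, vanishes on the boundary of the cell, and has Lipschitz constant $C/h$. Under prior $1$, add the constant $\delta A$ to $m_1$ on all of $[0,1]^d$. Then $|m_j(x)-m_j(y)|\le CA\min(1,|x-y|/h)$, so $m\in\mathcal M$ for small $A_0$. The effect is identically $0$ under prior $0$ and identically $\delta A$ under prior $1$.

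Let $\bar p_j$ equal $2^d\alpha_j$ on each core and zero elsewhere, so that $1\le\int\bar p_j\le2$. The density $p_j=\bar p_j/\int\bar p_j$ lies between $2^{d-1}$ and $2^{d+1}$ on the cores, whose total volume is $2^{-d}$. These densities belong to $\mathcal P_{1/2}$ and satisfy the restrictions in the theorem.

\emph{Step 3: one cell in a Poisson experiment.} Suppose for now that arm $j$ is a Poisson process with intensity $2N\bar p_j$, with outcomes as in Assumption \ref{ass:out}. Under either prior, the data in different cells are independent. Given $(\alpha,b)$, the counts $k_j$ in a cell are independent Poisson variables with means $\zeta\alpha_j$. So $k$ has the same law under both priors. The locations are uniform on the core and carry no further information. The arm means on the core are $Ab$ under prior $0$ and $A(b+\delta e_1)$ under prior $1$. We bound the squared Hellinger distance $H_k^2$ between the two conditional laws of the outcomes given $k$.

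First let $|k|\le J-1$. The posterior density of $\alpha$ given $k$ is proportional to $\alpha^k$. By \eqref{eq:w}, the law of $b$ given $k$ under prior $1$ is $(1+g_{j(k)})\pi$. By \eqref{eq:g}, the vector $b+\delta e_1$ then has the same moments up to order $R$ as $b+\delta e_{j(k)}$ has under $\pi$. Arm $j(k)$ is not observed in this cell. Consequently the means of the observed outcomes have the same joint moments up to order $R$ under the two priors.

These means are bounded by $2A$. Expand the Gaussian density of the at most $J-1$ outcomes in its mean vector to order $R$ around zero. Its derivatives are integrable, so the remainder has $L^1$ norm at most $CA^{R+1}$. The polynomial terms agree after mixing. Thus $H_k^2\le CA^{R+1}$.

For $|k|\ge J$, joint convexity of the squared Hellinger distance and the bound on the means give $H_k^2\le C|k|A^2$. Furthermore,
\[
\E\big[|k|\,\mathbf 1\{|k|\ge J\}\big]\le\E\big[|k|(|k|-1)\cdots(|k|-J+1)\big]\le(2J\zeta)^J .
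\]

\emph{Step 4: conclusion.} The squared Hellinger distance is subadditive over independent cells. For the full Poisson experiment it is therefore at most
\[
CK\big(A^2\zeta^J+A^{R+1}\big)\le CA_0^2N^Jh^{2\beta+d(J-1)}+Ch^{\beta(R+1)-d}\le CA_0^2+o(1).
\]
For small $A_0$ and large $N$, the total variation distance is at most $1/2$. The two error probabilities of any test between the priors then sum to at least $1/2$.

With probability $1-o(1)$, uniformly in the parameters, every Poisson arm $j$ has at least $N_j$ individuals. On this event, selecting $N_j$ of them at random yields independent samples from the densities $p_j$. Apply to these samples a procedure with maximal mean squared error $\mathcal E$, and decide for prior $1$ if $\hat\theta>\delta A/2$. Because the effect is constant, the chosen population is irrelevant. By Markov's inequality, the error probabilities sum to at most $8\mathcal E/(\delta A)^2+o(1)$. Hence $\mathcal E\gtrsim A^2\asymp N^{-2J\beta/(2\beta+d(J-1))}$.
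\end{proof}

\subsection{Proof of Proposition \ref{prop:pop}}
\begin{proof}
Both costs are translation invariant, homogeneous of degree $q$, and comparable to the $q$-th power of the diameter of the tuple. If $c_t<\rho$, all members of $t$ lie within $Ch$ of $z_t$.

\emph{Part A.} Let $H(k)=(\sum_j\sigma_j^2/k_j)^{-1}$ on $[0,\infty)^J$, with $H(k)=0$ if some $k_j=0$. This function is homogeneous of degree one. It is Lipschitz, since $0\le\partial_jH\le\sigma_j^{-2}$.

Partition $\R^d$ into cubes of side $\ell$, where $\ell/h\to0$ and $N\ell^d\to\infty$. In a cube with counts $k$, spread the mass $H(k)$ uniformly over its tuples. Their weights are $r_i=H(k)/k_j$, so the cube contributes $H(k)$ to $\sum_iv_ir_i^2$. Their costs are $o(\rho)$, uniformly. Using this plan in \eqref{eq:V} gives
\begin{equation}\label{eq:Vlow}
\frac VN\ge\frac{1-o(1)}N\sum_{\rm cubes}H(k)=(1-o(1))\int H\Big(\frac{N_1}N\hat p_1,\dots,\frac{N_J}N\hat p_J\Big)=\Omega+o_P(1).
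\end{equation}
Here $\hat p_j$ is the histogram of arm $j$. We used that $\|\hat p_j-p_j\|_{L^1}\to0$ in probability for every density when $\ell\to0$ and $N\ell^d\to\infty$ \citep{DG}.

Define a map $u^*$ from $\R^d$ to the probability simplex as follows. Where all densities are positive, let $u_j^*=\sigma_j^2\omega/(\lambda_jp_j)$. Elsewhere let $u^*=e_j$ for the first $j$ with $p_j=0$. The first formula then holds $\mu_j$-almost everywhere, and
\[
\sum_j\frac{\lambda_j}{\sigma_j^2}\int(u_j^*)^2p_j=\Omega .
\]
Let $g$ be a mollification of $u^*$. It is Lipschitz and takes values in the simplex, and $g_j$ can be made arbitrarily close to $u_j^*$ in $L^2(\mu_j)$. Write $g_{(i)}=g_j(X_i)$ for $i\in I_j$. On the support of the optimal plan, $\sum_jg_j(X_{t_j})\ge1-C_gh$. Hence $\sum_ir_ig_{(i)}\ge(1-C_gh)M$. Expanding the square and using Lemma \ref{lem:dual}(ii) gives
\[
\sum_iv_i\Big(r_i-\frac{g_{(i)}}{v_i}\Big)^2+2(M-V)\le\sum_i\frac{g_{(i)}^2}{v_i}-V+2C_ghM .
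\]
Both terms on the left are nonnegative, and $M\le CN$. Divide by $N$, apply the law of large numbers and \eqref{eq:Vlow}, and then let $g$ approach $u^*$. This proves the limits of $V/N$, $M/N$ and the weights. Finally, for bounded Lipschitz $f$,
\[
\int f\dd\hat\nu=\frac1M\sum_{i\in I_1}r_if(X_i)+O(h)\to\frac1\Omega\int f\omega .
\]

\emph{Part B.} Call $t$ admissible if $c_t<\rho$. The expected number of admissible tuples is $O(n_h)=o(N)$, which proves the claim about the retained fraction. Two distinct admissible tuples with a common member consist of $J+l$ individuals within distance $Ch$ of each other, where $1\le l\le J-1$. The expected number of such pairs is at most
\begin{equation}\label{eq:pairs}
C\sum_{l=1}^{J-1}N(Nh^d)^{J-1+l}=o(n_h).
\end{equation}
If an admissible tuple meets no other, \eqref{eq:kkt} gives $\gamma_t=(1-c_t/\rho)/\sum_j\sigma_j^2$. All masses $\gamma_t$ are bounded. So, for bounded Lipschitz $f\ge0$ and $e\in\{0,1\}$,
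\[
\sum_t\gamma_t\Big(1-\frac{c_t}\rho\Big)^ef(X_{t_1})=\frac U{\sum_j\sigma_j^2}+o_P(n_h),\qquad U=\sum_t\Big(1-\frac{c_t}\rho\Big)_+^{1+e}f(X_{t_1}).
\]
Disjoint tuples are independent, so \eqref{eq:pairs} also yields $\Var U=O(n_h)=o(n_h^2)$. A change of variables gives
\[
\E U=h^{d(J-1)}\prod_jN_j\int\big(1-c(0,y)\big)_+^{1+e}\int f(x)p_1(x)\prod_{j\ge2}p_j(x+hy_j)\dd x\dd y .
\]
The inner integral is bounded and tends to $\int f\prod_jp_j$, because the densities are bounded and translation is continuous in $L^1$. The case $e=1$, $f=1$ gives the limit of $V$. The case $e=0$, divided by the same expression with $f=1$, gives the limit of $\hat\nu$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:sharp}}
\begin{proof}
By Theorem \ref{thm:exact} and \eqref{eq:upper}, $1/\mathcal R$ is the minimum of $V(\rho)+\rho^{-2}$, attained at $\hat\rho$.

If $d<2\beta$, choose $N^{-\beta/d}\ll\rho'\ll N^{-1/2}\ll\rho''\ll1$. For $\rho\le\rho'$ we have $\rho^{-2}\gg N$. For $\rho\ge\rho'$, Proposition \ref{prop:pop}A gives $V(\rho)\ge V(\rho')=N(\Omega+o_P(1))$. At $\rho''$, the sum $V+\rho^{-2}$ equals $N(\Omega+o_P(1))$. This proves the first case.

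If $d>2\beta$, put $\rho_0=(2/(s\Gamma_N))^{1/(s+2)}$. Proposition \ref{prop:pop}B applies to $y\rho_0$ for every fixed $y>0$ and gives $\rho_0^2V(y\rho_0)\to(2/s)y^s$. Since $V$ is monotone, the convergence is locally uniform, and very small or very large $y$ can be excluded from the minimization. The function $(2/s)y^s+y^{-2}$ has the unique minimizer $y=1$, with value $(s+2)/s$. This gives the formula for the risk and shows that $\hat\rho/\rho_0\to1$ in probability.

Both $U$ and the number of pairs counted in \eqref{eq:pairs} increase with $\rho$. Bounding them at $\hat\rho$ by their values at $(1\pm\epsilon)\rho_0$ and letting $\epsilon\downarrow0$ gives the limit of $\hat\nu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}
\begin{proof}
The measure with density $\min_jp_j$ has positive mass on some cube. Lemma \ref{lem:size} therefore gives $\E M\lesssim n_h$, and $M\ge V\gtrsim n_h$ with probability tending to one. Write $\xi_j=\nabla m_j$. A Taylor expansion in \eqref{eq:bias} gives
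\begin{equation}\label{eq:Q}
|MB-Q|\le C\rho M,\qquad Q=\sum_t\gamma_t\sum_j\xi_j(X_{t_j})\cdot(X_{t_j}-z_t).
\end{equation}
Up to a constant factor, $Q/\rho$ is a derivative of the objective under a deformation of the sample. We bound it by difference quotients of the optimal value, a device familiar from the treatment of free energies in statistical mechanics.

\emph{Step 1: deforming the sample.} Move every $X_i$, $i\in I_j$, to $X_i+s\xi_j(X_i)$, and let $V_s$ be the value of \eqref{eq:V} for the moved sample. Using the old center $z_t$ shows that the new cost of $t$ is at most
\[
c_t+2s\sum_j\xi_j(X_{t_j})\cdot(X_{t_j}-z_t)+Cs^2 .
\]
The old plan is still feasible, so $V_s\ge V-(4sQ+2Cs^2M)/\rho$. Applying this with both signs gives, for $s>0$,
\begin{equation}\label{eq:deform}
|Q|\le\frac\rho{4s}\big(|V_s-V|+|V_{-s}-V|\big)+CsM .
\end{equation}

\emph{Step 2: the deformation barely changes the law.} For small $|s|$, the map $\Phi_s=\mathrm{id}+s\xi_j$ is a bi-Lipschitz bijection of $\R^d$ with Jacobian determinant $1+O(s)$. The density $p_j^s$ of the moved covariates is thus uniformly bounded, and
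\[
\|p_j^s-p_j\|_{L^1}=\int\big|p_j-(p_j\circ\Phi_s)\det D\Phi_s\big|\le\int|p_j-p_j\circ\Phi_s|+C|s| .
\]
For smooth $p_j$, the last integral is at most
\[
|s|\,\|\xi_j\|_\infty\int_0^1\!\!\int|\nabla p_j|(\Phi_{ys}(x))\dd x\dd y\le C|s|\,\|\nabla p_j\|_{L^1}.
\]
Mollification extends the bound to densities of bounded variation. Hence $\|p_j^s-p_j\|_{L^1}\lesssim|s|$.

\emph{Step 3: the value barely changes.} Replace the laws of the $N$ individuals by their deformed versions, one at a time. At each stage all densities are uniformly bounded. When individual $i\in I_j$ is replaced, $\E V^{-i}$ is unchanged. The expected value therefore changes by
\[
\int G_i(x)\big(p_j^s(x)-p_j(x)\big)\dd x,\qquad G_i(x)=\E[V-V^{-i}\mid X_i=x].
\]
Lemmas \ref{lem:dual}(iii) and \ref{lem:size}(iii) give $0\le G_i\lesssim n_h/N$. Summing over $i$ yields $|\E V_s-\E V|\lesssim|s|n_h$. By Lemma \ref{lem:size}(i) and (iii), both $V$ and $V_s$ have variance $O(n_h)$. Consequently
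\[
\E|V_s-V|\lesssim|s|n_h+\sqrt{n_h}.
\]

\emph{Step 4: the bias.} Taking expectations in \eqref{eq:deform} gives
\[
\E|Q|\lesssim\rho n_h+\frac{\rho\sqrt{n_h}}s+sn_h .
\]
The choice $s=\rho^{1/2}n_h^{-1/4}$ tends to zero, so it is allowed. Together with \eqref{eq:Q}, it gives $B=O_P(\rho+\rho^{1/2}n_h^{-1/4})$. Next,
\[
\hat\tau-\tau(\hat\nu)=B+\frac1M\sum_ir_i\eta_i,
\]
and the last term has conditional variance $V/M^2\le1/V=O_P(1/n_h)$. Since $2\rho^{1/2}n_h^{-1/4}\le\rho+n_h^{-1/2}$, part A follows.

\emph{Step 5: normality.} Given the design, $V^{-1/2}\sum_ir_i\eta_i$ is a sum of independent centered variables with total variance one. The weights are bounded, so the sum of the third absolute moments is at most $CV^{-3/2}\sum_ir_i^2\le CV^{-1/2}$. This tends to zero in probability, and the Berry--Esseen theorem gives a standard normal limit. If $\rho^2n_h\to0$, then
\[
\frac M{\sqrt V}B=O_P\Big(\rho\sqrt{n_h}+\big(\rho\sqrt{n_h}\big)^{1/2}\Big)=o_P(1),
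\]
which proves part B. Under the conditions of part C, we have $Nh^d\to\infty$, $n_h=N$ eventually, and $\rho^2n_h\to0$. Proposition \ref{prop:pop}A gives $NV/M^2\to1/\Omega$, so part C follows from part B.
\end{proof}

\end{document}
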